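# Sharp Concentration Bounds for Centered Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to universal constants, how accurately the centered alignment of two kernels can be estimated from $m$ points. Cortes, Mohri and Rostamizadeh bounded the error of the empirical alignment by $O(\beta/\sqrt m)$, where $\beta$ compares the range of the kernels with their centered second moments. For kernels with a common bound, we show that the worst-case error is of order $\min\{1,\beta^{1/4}/\sqrt m+\beta/m\}$. The standard debiased alignment removes the last term. We prove a finer bound for it and show that this bound is minimax optimal at every value of the alignment and every confidence level. Finally, we extend the bound for the empirical alignment to all non-negative combinations of $p$ base kernels simultaneously, with the optimal dependence on $p$. This gives a guarantee for the kernel returned by alignment maximization.

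## 1. Introduction

Kernel alignment was proposed by Cristianini et al. (2001) as a measure of similarity between kernels. Its centered version $\rho$ is the basis of the kernel learning algorithms of Cortes et al. (2012), and it is now widely used to compare neural representations (Kornblith et al., 2019). Both uses replace $\rho$ by its value $\widehat\rho$ on a sample, so the size of $|\rho-\widehat\rho|$ is a basic question.

Suppose that $K(x,x)\le R^2$ and $K'(x,x)\le R'^2$. The main theorem of Cortes et al. (2012, Section 4.1) states that, with probability at least $1-\delta$,

$$
|\rho-\widehat\rho|\le 18\beta\left[\frac3m+8\sqrt{\frac{\log(6/\delta)}{2m}}\right],
\qquad \beta=\frac{R^2R'^2}{\min\{\mathrm E[K_c^2],\mathrm E[K_c'^2]\}}. \tag{1}
$$

The factor $\beta$ is often large. For linear kernels of uniform points on the unit sphere of $\mathbb R^d$, it equals $d$, and (1) is informative only for $m\gg d^2$.

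Most later finite-sample work concerns unnormalized quantities, such as the numerator of $\rho$, which is the Hilbert–Schmidt independence criterion (HSIC) of Gretton et al. (2005). The rate $m^{-1/2}$ is minimax optimal for HSIC (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026), and uniform bounds on its absolute error are known (Ni and Huo, 2024). The closest upper bounds are those of Xiong et al. (2026), who give signal-adaptive variance bounds for HSIC and for the distance between centered kernels. For $R=R'$, inserting such bounds into the ratio defining $\rho$ gives an error of order $\beta^{1/2}/\sqrt m$. So do bounds on the Hilbert-space error of a mean embedding (see Wolfer and Alquier, 2025).

The bias of $\widehat\rho$ in high dimension is well documented (Murphy et al., 2024). The usual remedy is a debiased alignment $\widetilde\rho$ built from U-statistics (Song et al., 2012; Székely and Rizzo, 2014). High-dimensional limit theorems for such statistics were proved by Gao et al. (2021) and Han and Shen (2021). Gogolashvili (2026) established a related separation between plug-in and debiased estimators of the kernel Stein discrepancy. To our knowledge, the optimal finite-sample rate for the alignment itself has not been determined.

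We determine it here. For $R=R'$, which can always be arranged by rescaling, and $t=\log(1/\delta)$, the orders of the bounds compare as follows.

| | Error | Sample size for accuracy $\epsilon$ |
|---|---|---|
| Bound (1) | $\beta\sqrt{t/m}$ | $\beta^2t/\epsilon^2$ |
| From bounds on unnormalized quantities | $\beta^{1/2}\sqrt{t/m}$ | $\beta t/\epsilon^2$ |
| This paper, $\widehat\rho$ (tight for $\widehat\rho$) | $\beta^{1/4}\sqrt{t/m}+\beta/m$ | $\sqrt\beta\,t/\epsilon^2+\beta/\epsilon$ |
| This paper, $\widetilde\rho$ (minimax optimal) | $\beta^{1/4}\sqrt{t/m}$ | $\sqrt\beta\,t/\epsilon^2$ |

Section 2 gives the definitions. Section 3.1 proves a bound that implies the last two rows and also captures the dependence on $\rho$ and on each kernel separately.

Bound (1) concerns a fixed pair of kernels, so it does not cover a kernel learned from the sample. Section 3.2 shows that our bound for $\widehat\rho$ holds, up to logarithmic factors, for all non-negative combinations of $p$ base kernels at once. Section 4 contains the lower bounds.

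## 2. Alignment definitions

Throughout, $x_1,\dots,x_m$ are drawn i.i.d. from a distribution $D$ on $\mathcal X$, with $m\ge4$, and $D_m$ is their empirical distribution. Labels, if any, are part of $x$. Kernels are bounded, measurable and positive definite symmetric (PDS), with separable feature spaces. We fix $\delta\in(0,1/16]$ and write $t=\log(1/\delta)>2$.

The letters $C,c$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ refer to positive universal constants. We write $Qh=\int h\,dQ$. For functions of two variables, $\langle f,g\rangle_Q=(Q\otimes Q)(fg)$ and $\|f\|_Q^2=\langle f,f\rangle_Q$. For a random variable $Z$, $\|Z\|_q$ is its $L_q$ norm. By Markov's inequality, $|Z|\le e\|Z\|_q$ with probability at least $1-e^{-q}$.

### 2.1 Centered alignment

If $K$ has feature map $\Phi$, the centered kernel $K_c$ has feature map $\Phi-D\Phi$. We always assume $\|K_c\|_D>0$.

**Definition 1 (Alignment and spread).** The alignment of $K$ and $K'$ and the spread of $K$ are

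$$
\rho(K,K')=\frac{\langle K_c,K'_c\rangle_D}{\|K_c\|_D\|K'_c\|_D}\in[0,1],
\qquad
\kappa(K)=\frac{\sup_xK_c(x,x)}{\|K_c\|_D}\ge1 .
$$

Both are invariant under rescaling of the kernels. Since $K_c(x,x)\le4R^2$, we have $\kappa(K)\kappa(K')\le16\beta$. When $R=R'$, both spreads are at most $4\sqrt\beta$.

### 2.2 Empirical alignments

Centering can be expressed through differences. For pairs $z=(x,\bar x)$, let $K^\circ$ be the kernel with feature map $(\Phi(x)-\Phi(\bar x))/\sqrt2$, and let $P=D\otimes D$. The map $K\mapsto K^\circ$ is linear.

For kernels $f,g$ with feature maps $\phi,\psi$, the product $\langle f,g\rangle_Q$ is the squared Hilbert–Schmidt norm of the operator $Q(\phi\otimes\psi)$. This operator is the same for the difference features under $P$ as for the centered features under $D$. Hence

$$
\langle K^\circ,K'^\circ\rangle_P=\langle K_c,K'_c\rangle_D,
\qquad K^\circ(z,z)\le2\sup_xK_c(x,x). \tag{2}
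$$

**Definition 2 (Empirical and debiased alignment).** Let $V(K,K')$ be the average of $(K^\circ K'^\circ)\big((x_i,x_j),(x_k,x_l)\big)$ over all $m^4$ quadruples of indices. Let $U(K,K')$ be its average over quadruples of distinct indices. Define

$$
\widehat\rho=\frac{V(K,K')}{\sqrt{V(K,K)V(K',K')}},
\qquad
\widetilde\rho=\frac{U(K,K')}{\sqrt{U(K,K)U(K',K')}},
$$

with value $0$ if the denominator vanishes.

Both lie in $[-1,1]$ by the Cauchy–Schwarz inequality. Applying (2) to $D_m$ gives $V(K,K')=m^{-2}\langle\mathbf K_c,\mathbf K'_c\rangle_F$, so $\widehat\rho$ is the alignment of centered kernel matrices that appears in (1). The statistic $U$ is the unbiased HSIC estimator of Song et al. (2012), which is computable in $O(m^2)$ time.

We use the averaging device of Hoeffding (1963). Let $n=\lfloor m/4\rfloor\ge m/7$. Permute the sample by a uniform permutation $\pi$ and form disjoint pairs $z_1,\dots,z_n,z'_1,\dots,z'_n$. Let $P_n$ and $P'_n$ be the empirical distributions of the two groups of pairs. For each fixed $\pi$, these come from two independent $P$-samples, and

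$$
U(K,K')=\mathrm E_\pi\big[(P_n\otimes P'_n)(K^\circ K'^\circ)\big]. \tag{3}
$$

### 2.3 Basic properties

**Lemma 3.** *If $K_c(x,x)\le a$ and $K'_c(x,x)\le b$ for all $x$, then*

$$
|V(K,K')-U(K,K')|\le48ab/m,\qquad V(K,K)\ge(1-6/m)\,U(K,K).
$$

**Proof.** At most a fraction $6/m$ of the quadruples have a repeated index. By (2), every term has absolute value at most $4ab$. The terms are non-negative when $K=K'$. ∎

For kernels $f,g$ and a distribution $Q$, define

$$
\Gamma^Q_{f,g}(z)=\int f(z,z')g(z,z')\,dQ(z').
$$

The next lemma is the source of the improved dependence on $\beta$.

**Lemma 4.** *Let $f,g$ be PDS kernels with $f(z,z)\le a$ and $g(z,z)\le b$ for all $z$, and let $\Gamma=\Gamma^Q_{f,g}$. Then, for all $z$ and all $h\in L_2(Q)$:*

1. $\big(\int f(z,\cdot)h\,dQ\big)^2\le a\,\langle f,h\otimes h\rangle_Q$;
2. $\Gamma(z)^2\le ab\,\langle f,g\rangle_Q$;
3. $Q\Gamma^2\le b\,\|f\|_Q\langle f,g\rangle_Q$.

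**Proof.** Let $\phi,\psi$ be feature maps of $f,g$. The integral in the first statement is $\langle\phi(z),Q(h\phi)\rangle$, and $\|Q(h\phi)\|^2=\langle f,h\otimes h\rangle_Q$.

Put $\Sigma=Q(\phi\otimes\psi)$ and $A=Q(\phi\otimes\phi)$. Then $\Gamma(z)=\langle\phi(z),\Sigma\psi(z)\rangle$ and $\|\Sigma\|_{\rm HS}^2=\langle f,g\rangle_Q$, which gives the second statement. For the third,

$$
Q\Gamma^2\le b\,Q\|\Sigma^*\phi\|^2=b\operatorname{Tr}[\Sigma^*A\Sigma]\le b\|A\|_{\rm op}\|\Sigma\|_{\rm HS}^2,
$$

and $\|A\|_{\rm op}\le\|A\|_{\rm HS}=\|f\|_Q$. ∎

## 3. Concentration bounds

We use two known moment inequalities, valid for $q>2$. The first is Bernstein's inequality,

$$
\|(D_m-D)h\|_q\lesssim\sqrt{(Dh^2)\,q/m}+\|h\|_\infty\,q/m. \tag{4}
$$

The second is the bounded, order-two case of Giné, Latała and Zinn (2000, Proposition 2.4). Let $h$ be symmetric, bounded and canonical for $Q$, that is, $Qh(z,\cdot)=0$ for all $z$. If $Q_n,Q'_n$ are the empirical distributions of two independent $Q$-samples of size $n$, then

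$$
\|(Q_n\otimes Q'_n)h\|_q\lesssim\frac qn\|h\|_Q+\Big(\frac qn\Big)^{3/2}\sup_z\|h(z,\cdot)\|_{L_2(Q)}+\Big(\frac qn\Big)^2\|h\|_\infty. \tag{5}
$$

### 3.1 Bounds for a fixed pair of kernels

We first show that $U$ is close to a linear statistic. The remainder is governed by the smaller of the two spreads.

**Proposition 5.** *Assume that $\|K_c\|_D=\|K'_c\|_D=1$, $\kappa(K)\le a$ and $\kappa(K')\le b\le a$. Let $\Gamma=\Gamma^D_{K_c,K'_c}$. For $q>2$ and $m\ge aq$,*

$$
\big\|U(K,K')-\rho(K,K')-2(D_m-D)\Gamma\big\|_q\lesssim bq/m .
$$

**Proof.** Let $\phi,\psi$ be the centered feature maps and $\Sigma=D(\phi\otimes\psi)$. Put $h=K^\circ K'^\circ$ and $h_1(z)=Ph(z,\cdot)$, so that $Ph_1=\rho$. For $z=(x,\bar x)$,

$$
h_1(z)=\tfrac12\big\langle\phi(x)-\phi(\bar x),\Sigma(\psi(x)-\psi(\bar x))\big\rangle=\tfrac12\big(\Gamma(x)+\Gamma(\bar x)\big)-d(x,\bar x),
$$

where $d(x,\bar x)=\tfrac12\langle\phi(x),\Sigma\psi(\bar x)\rangle+\tfrac12\langle\phi(\bar x),\Sigma\psi(x)\rangle$. The function $d$ is canonical for $D$. The function $h_2(z,z')=h(z,z')-h_1(z)-h_1(z')+\rho$ is canonical for $P$. Substituting in (3) gives

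$$
U(K,K')-\rho-2(D_m-D)\Gamma=\mathrm E_\pi\big[(P_n\otimes P'_n)h_2\big]-\frac{2}{m(m-1)}\sum_{i\ne j}d(x_i,x_j). \tag{6}
$$

We now bound the three norms in (5). By (2) and Lemma 4(2), we have $|K'^\circ|\le2b$, $\|K^\circ\|_P=1$ and $PK^\circ(z,\cdot)^2\le2a$. The three norms of $h$ are therefore at most $2b$, $2b\sqrt{2a}$ and $4ab$. Those of $h_2$ are at most four times larger, by Jensen's inequality.

The covariance operators of $\phi$ and $\psi$ have operator norm at most $1$, and $\|\Sigma\|_{\rm HS}\le1$. So the three norms of $d$ are at most $1$, $\sqrt a$ and $a$.

As in (3), the mean of $d(x_i,x_j)$ over $i\ne j$ is an average over permutations of two-sample means with $n$ points in each sample. Since $b\ge1$, Minkowski's inequality and (5) bound the $L_q$ norm of (6) by a constant times

$$
\frac{bq}m\Big(1+\sqrt{\frac{aq}m}+\frac{aq}m\Big)\le\frac{3bq}m .
$$

This concludes the proof. ∎

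For $1\le\kappa'\le\kappa$ and $\rho\in[0,1]$, define

$$
\lambda=\kappa'+\rho\kappa,\qquad
\varepsilon(\rho)=\sqrt{\frac{\rho(1-\rho)\lambda t}{m}}+\frac{\lambda t}m. \tag{7}
$$

**Theorem 6.** *Assume that $\kappa(K)\le\kappa$ and $\kappa(K')\le\kappa'\le\kappa$, and let $\rho=\rho(K,K')$. If $m\ge C\kappa t$, then with probability at least $1-\delta$,*

$$
|\widetilde\rho-\rho|\le C\varepsilon(\rho)
\qquad\text{and}\qquad
|\widehat\rho-\rho|\le C\Big(\varepsilon(\rho)+\frac{\kappa\lambda}m\Big).
$$

**Proof.** Rescale so that $\|K_c\|_D=\|K'_c\|_D=1$. Put $u=\kappa t/m$, $u'=\kappa't/m$ and $w=u'+\rho u=\lambda t/m$. Subscripts $0,1,2$ refer to the pairs $(K,K')$, $(K,K)$, $(K',K')$. Write

$$
U_0=\rho+\Delta_0,\quad U_1=1+\Delta_1,\quad U_2=1+\Delta_2,\quad\Psi=2\Gamma_0-\rho(\Gamma_1+\Gamma_2).
$$

*The linear term.* Lemma 4 gives $|\Gamma_0|\le\sqrt{\rho\kappa\kappa'}$ and $D\Gamma_0^2\le\rho\kappa'$. It also gives $0\le\Gamma_1\le\kappa$ and $0\le\Gamma_2\le\kappa'$, and these two functions have mean $1$. Therefore

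$$
\|\Psi\|_\infty\le2\lambda,\qquad(D\Psi^2)^{1/2}\le2\sqrt{\rho\kappa'}+2\rho\sqrt\kappa\le4\sqrt{\rho\lambda}.
$$

For $\rho\ge1/2$, we use instead

$$
\Psi(x)=(1-\rho)(\Gamma_1+\Gamma_2)(x)-\int(K_c-K'_c)^2(x,x')\,dD(x').
$$

This is a difference of two functions with values in $[0,4\kappa]$, each of mean $2(1-\rho)$. Hence $D\Psi^2\le16\kappa(1-\rho)$, and here $\kappa\le4\rho\lambda$. In all cases,

$$
D\Psi^2\le64\rho(1-\rho)\lambda .
$$

Take $q=t+2$. Apply Proposition 5 to the three pairs, and apply (4) to $\Gamma_0,\Gamma_1,\Gamma_2$ and $\Psi$. Since $7e^{-q}\le\delta$ and $u\le1$, the following hold together with probability at least $1-\delta$:

$$
|\Delta_0|\lesssim\sqrt{\rho u'}+u',\qquad|\Delta_1|+|\Delta_2|\lesssim\sqrt u,
$$

$$
\big|\Delta_0-\tfrac\rho2(\Delta_1+\Delta_2)\big|\le|(D_m-D)\Psi|+O(w)\lesssim\varepsilon(\rho).
$$

*The debiased alignment.* For $C$ large enough, $|\Delta_1|,|\Delta_2|\le1/2$. A Taylor expansion of $(U_1U_2)^{-1/2}$ gives

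$$
\widetilde\rho-\rho=\Delta_0-\tfrac\rho2(\Delta_1+\Delta_2)+O\big(\rho u+|\Delta_0|\sqrt u\big).
$$

The remainder is $O(w)$, because $\sqrt{u'\cdot\rho u}\le w$. This proves the first bound.

*The empirical alignment.* We may assume $m\ge12$, so that $V_1,V_2\ge1/4$ by Lemma 3. The map $(y_1,y_2)\mapsto(y_1y_2)^{-1/2}$ is bounded and Lipschitz on $[1/4,\infty)^2$, and $|U_0|\lesssim\rho+u'$. By Lemma 3 again,

$$
|\widehat\rho-\widetilde\rho|\lesssim\frac{\kappa\kappa'}m+(\rho+u')\min\Big\{1,\frac{\kappa^2}m\Big\}\le\frac{\kappa\lambda}m+w,
$$

which proves the second bound. ∎

**Corollary 7.** *If both spreads are at most $\kappa$, then for every $m\ge4$, with probability at least $1-\delta$,*

$$
|\widetilde\rho-\rho|\lesssim\sqrt{\frac{\kappa t}m},
\qquad
|\widehat\rho-\rho|\lesssim\sqrt{\frac{\kappa t}m}+\frac{\kappa^2}m .
$$

**Proof.** Both errors are at most $2$, so the bounds are trivial if $m<C\kappa t$. Otherwise, apply Theorem 6 with $\lambda\le2\kappa$. ∎

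Taking $\kappa=4\sqrt\beta$ gives the bounds announced in the introduction. For arbitrary $R,R'$, we can take $\kappa=16\beta$. Since $\min\{1,\kappa^2/m\}\le\kappa/\sqrt m$, the corollary always implies (1) up to a constant.

### 3.2 Uniform bounds for combinations of base kernels

Let $K_1,\dots,K_p$ be base kernels, with $p\ge2$, and let $r_k=\sup_x(K_k)_c(x,x)$. For a non-zero vector $\mu\ge0$, put

$$
K_\mu=\sum_k\mu_kK_k,\qquad\kappa_\mu=\frac{\sum_k\mu_kr_k}{\|(K_\mu)_c\|_D}.
$$

The centered base kernels have non-negative inner products, so the Cauchy–Schwarz inequality gives

$$
\kappa(K_\mu)\le\kappa_\mu\le\Big(\sum_k\kappa(K_k)^2\Big)^{1/2}. \tag{8}
$$

For a convex combination of kernels bounded by $R^2$, we also have $\kappa_\mu\le4R^2/\|(K_\mu)_c\|_D$. Thus $\kappa_\mu$ again plays the role of $\sqrt\beta$. For $\kappa\ge1$, define

$$
\ell(\kappa)=\log^2(2\kappa)\log p+t,\qquad
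\eta(\kappa)=\Big(1+\frac{\kappa^2}m\Big)^{1/4}\sqrt{\frac{\kappa\,\ell(\kappa)}m}.
$$

The function $\eta$ is increasing, and $\eta(2\kappa)\lesssim\eta(\kappa)$.

A union bound over pairs of base kernels would give a leading term of order $\kappa_\mu\sqrt{(\log p)/m}$. To keep the factor $\sqrt{\kappa_\mu}$, we use a Rademacher bound proved in the Appendix (Lemma 13).

**Proposition 8.** *With probability at least $1-\delta$, every non-zero $\mu\ge0$ with $\eta(2\kappa_\mu)\le1$ satisfies*

$$
\left|\frac{U(K_\mu,K_\mu)}{\|(K_\mu)_c\|_D^2}-1\right|\lesssim\eta(\kappa_\mu).
$$

**Proof.** By rescaling, assume that $r_k=1/2$ for all $k$ and that $\mu$ lies in the probability simplex. Put $f_k=K_k^\circ$ and $f_\mu=\sum_k\mu_kf_k$. By (2), $f_k(z,z)\le1$ and $\|f_\mu\|_P=1/(2\kappa_\mu)$.

Fix an integer $j\ge1$ with $\eta(2^j)\le1$. Put $\sigma=2^{-j}$, $q=t+j$ and $\mathcal M=\{\mu:\|f_\mu\|_P\le\sigma\}$, and suppose that $\mathcal M$ is non-empty. Define

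$$
Z=\sup_{\mu\in\mathcal M}\big|(P_n\otimes P'_n-P\otimes P)f_\mu^2\big|,\qquad
v=\sup_{\mu\in\mathcal M}(P_n\otimes P'_n)f_\mu^2,\qquad
\tau=\sup_{\mu\in\mathcal M}\|f_\mu\|_{P'_n}.
$$

Then $v\le\sigma^2+Z$ and $\tau\le1$.

Write $P_n\otimes P'_n-P\otimes P=(P_n-P)\otimes P'_n+P\otimes(P'_n-P)$. By symmetry and Jensen's inequality, the supremum arising from the second term has $L_q$ norm at most that arising from the first. Symmetrizing the first term conditionally on $P'_n$, with independent uniform signs $\xi_i$, gives

$$
\|Z\|_q\le4\,\Big\|\sup_{\mu\in\mathcal M}\Big|\frac1n\sum_{i=1}^n\xi_i\,\Gamma^{P'_n}_{f_\mu,f_\mu}(z_i)\Big|\Big\|_q .
$$

Apply Lemma 13 conditionally on both samples, with $Q=P'_n$ and $J=2j$. Here $2^{-J}\tau\le\sigma^2$ and $J^2\log p+q\lesssim\ell(2^j)$. With Hölder's inequality, we obtain

$$
\|Z\|_q\lesssim\|\tau^2\|_q^{1/4}\big(\sigma^2+\|Z\|_q\big)^{1/2}\sqrt{\ell(2^j)/m}. \tag{9}
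$$

To bound $\tau$, let $I$ be a uniform random subset of $\{1,\dots,n\}$. Separating the diagonal terms,

$$
\tau^2\le\frac1n+4\,\mathrm E_I\sup_{\mu\in\mathcal M}\frac1{n^2}\sum_{i\in I,\;i'\notin I}f_\mu(z'_i,z'_{i'})^2 .
$$

For fixed $I$, replacing $z'_i$ by $z_i$ for $i\in I$ leaves the law of this supremum unchanged. After the replacement it is at most $v$, since all terms are non-negative. Hence $\|\tau^2\|_q\le1/n+4(\sigma^2+\|Z\|_q)$.

With $y=\|Z\|_q/\sigma^2<\infty$, inequality (9) now reads

$$
y\lesssim\eta(2^j)(1+y)^{3/4}.
$$

Since $\eta(2^j)\le1$, this implies first $y\lesssim1$ and then $y\lesssim\eta(2^j)$. By (3) and the inequalities of Minkowski and Markov, with probability at least $1-\delta e^{-j}$,

$$
\sup_{\mu\in\mathcal M}\big|U(K_\mu,K_\mu)-\|f_\mu\|_P^2\big|\lesssim4^{-j}\eta(2^j).
$$

Take a union bound over $j$. For a given $\mu$, use the $j$ with $\kappa_\mu<2^j\le2\kappa_\mu$, for which $2^{-j-1}<\|f_\mu\|_P\le2^{-j}$. ∎

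**Theorem 9.** *With probability at least $1-\delta$, the following hold for all non-zero $\mu,\nu\ge0$, with $\kappa=\max\{\kappa_\mu,\kappa_\nu\}$:*

$$
|\widehat\rho(K_\mu,K_\nu)-\rho(K_\mu,K_\nu)|\lesssim\sqrt{\frac{\kappa\big(\log^2(2\kappa)\log p+t\big)}m}+\frac{\kappa^2}m,
$$

$$
|\widetilde\rho(K_\mu,K_\nu)-\rho(K_\mu,K_\nu)|\lesssim\eta(\kappa).
$$

**Proof.** For each inequality, we may assume that its right-hand side is below a small constant. In either case $\eta(4\kappa)\le1$.

Rescale $\mu$ and $\nu$ so that both centered kernels have norm $1$. Then $\|(K_{\mu+\nu})_c\|_D^2=2+2\rho\in[2,4]$, so $\kappa_{\mu+\nu}\le2\kappa$. Apply Proposition 8 to $\mu$, $\nu$ and $\mu+\nu$. Since $U$ is symmetric and bilinear, $U(K_\mu,K_\mu)$, $U(K_\nu,K_\nu)$ and $U(K_\mu,K_\nu)$ are within $O(\eta(\kappa))$ of $1$, $1$ and $\rho$. This proves the second inequality.

By Lemma 3, replacing $U$ by $V$ changes each of these three quantities by at most $48\kappa^2/m$. The first inequality follows, because $\eta(\kappa)\lesssim\sqrt{\kappa\ell(\kappa)/m}$ when $\kappa^2\le m$. ∎

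The algorithm `alignf` of Cortes et al. (2012) returns a maximizer $\widehat\mu$ of $\widehat\rho(K_\mu,K_Y)$ over non-zero $\mu\ge0$, where $K_Y(x,x')=yy'$.

**Corollary 10.** *Let $\bar\kappa=\max\{\kappa(K_Y),\sup_\mu\kappa_\mu\}$. With probability at least $1-\delta$,*

$$
\rho(K_{\widehat\mu},K_Y)\ge\sup_\mu\rho(K_\mu,K_Y)-C\left(\sqrt{\frac{\bar\kappa\,\ell(\bar\kappa)}m}+\frac{\bar\kappa^2}m\right).
$$

**Proof.** Add $K_Y$ to the base kernels. The loss in alignment is at most $2\sup_\mu|\widehat\rho(K_\mu,K_Y)-\rho(K_\mu,K_Y)|$, which Theorem 9 bounds. ∎

For instance, if $K_Y$ and the base kernels have spread $O(1)$, then $\bar\kappa\lesssim\sqrt p$ by (8). The loss is then $O\big(p^{1/4}\sqrt{(\log^3p+t)/m}+p/m\big)$.

## 4. Lower bounds

### 4.1 Arbitrary estimators

The rate (7) cannot be improved near any value of the alignment. The proof uses Le Cam's two-point method.

**Theorem 11.** *Let $1\le\kappa'\le\kappa$, $\rho_0\in[0,1]$ and $m\ge\kappa t$. There exist rank-one kernels $K,K'$ on a finite set and distributions $D_0,D_1$ with the following properties. Under both distributions, $\kappa(K)\le\kappa$ and $\kappa(K')\le\kappa'$. The alignment is $\rho_0$ under $D_0$ and some value $\rho_1$ under $D_1$. For every estimator $T$, there is an $i\in\{0,1\}$ such that*

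$$
\Pr_{D_i^m}\Big[|T-\rho_i|\ge c\max\{\varepsilon(\rho_0),\varepsilon(\rho_1)\}\Big]>\delta .
$$

**Proof.** Put $u=\kappa t/m\le1$, $u'=\kappa't/m$ and $w=u'+\rho_0u$. Let $\alpha=\sum_x\sqrt{D_0(x)D_1(x)}$. We will construct distributions with

$$
1-\alpha\le\frac t{16m},\qquad|\rho_1-\rho_0|\asymp\varepsilon(\rho_0). \tag{10}
$$

This suffices. Any test between $D_0^m$ and $D_1^m$ errs under one of them with probability at least $\alpha^{2m}/4$ (Tsybakov, 2009, Section 2.4), and $\alpha^{2m}/4\ge\delta^{1/4}/4>\delta$. So for some $i$, the error of $T$ is at least $|\rho_1-\rho_0|/2$ with probability greater than $\delta$.

Moreover, (10) gives $|\rho_1-\rho_0|\lesssim\rho_0(1-\rho_0)+w$. It follows that $u'+\rho_1u\lesssim w$ and $\rho_1(1-\rho_1)\lesssim\rho_0(1-\rho_0)+w$. Hence $\varepsilon(\rho_1)\lesssim\varepsilon(\rho_0)$.

In both constructions, $x=(\zeta,\xi,\xi')\in\{0,1\}\times\{\pm1\}^2$ has independent coordinates and $\xi$ is uniform. We take $K=f\otimes f$ and $K'=g\otimes g$ for functions $f,g$ of mean zero. The alignment is then the squared correlation of $f$ and $g$, and $\kappa(K)=\sup f^2/\mathrm E[f^2]$.

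*Case 1: $\rho_0\kappa\le32\kappa'$.* Here $w\asymp u'$. Write $\rho_0=\cos^2\theta_0$ with $\theta_0\in[0,\pi/2]$, and put $h=\sqrt{u'}/2$. Let $\theta_1=\theta_0+h$ if $\theta_0\le\pi/4$, and $\theta_1=\theta_0-h$ otherwise. Define

$$
f=\sqrt{\kappa'}\,\zeta\xi,\qquad g=\xi'f,\qquad D_i(\zeta=1)=1/\kappa',\qquad D_i(\xi'=1)=\cos^2(\theta_i/2).
$$

Both spreads equal $\kappa'$, and $\rho_i=\cos^2\theta_i$. We have $1-\alpha=(1-\cos(h/2))/\kappa'\le t/(32m)$.

Let $d=\min\{\theta_0,\pi/2-\theta_0\}$, so that $d\asymp\sqrt{\rho_0(1-\rho_0)}$. Since $2d+h\le(\pi+1)/2$,

$$
|\rho_1-\rho_0|=\sin(2d+h)\sin h\asymp dh+h^2\asymp\varepsilon(\rho_0).
$$

*Case 2: $\rho_0\kappa>32\kappa'$.* Here $w\asymp\rho_0u$ and $\kappa>32$. Put $h=\sqrt u/8$, $s_0=\sqrt{1-\rho_0}$ and $s_1=s_0+h$. Let $\xi'$ be uniform, and define

$$
f=\sqrt{\rho_0}\,\xi'+\tfrac12\sqrt\kappa\,\zeta\xi,\qquad g=\xi',\qquad D_i(\zeta=1)=b_i=4s_i^2/\kappa\le1/2 .
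$$

Then $f^2\le\kappa$ and $\mathrm E_{D_i}[f^2]=\rho_0+s_i^2\in[1,2]$. Thus $\kappa(K)\le\kappa$, $\kappa(K')=1$ and $\rho_i=\rho_0/(\rho_0+s_i^2)$.

Since $b_0,b_1\le1/2$, we have $1-\alpha\le(\sqrt{b_1}-\sqrt{b_0})^2=t/(16m)$. Finally,

$$
\rho_0-\rho_1\asymp\rho_0(2s_0h+h^2)\asymp\varepsilon(\rho_0).
$$

This establishes (10) in both cases. ∎

Take $\kappa'=\kappa$ and $\rho_0=1/2$. Then every estimator has, for some distribution and with probability greater than $\delta$, an error of at least

$$
c\min\big\{1,\sqrt{\kappa t/m}\big\}. \tag{11}
$$

For $m<\kappa t$, this follows by applying the theorem with $\lceil\kappa t\rceil$ points to an estimator that ignores the extra ones. In this example $R^2=R'^2=\kappa$ and $\beta=\kappa^2$, so the exponent in $\beta^{1/4}$ is optimal.

### 4.2 The empirical alignment

The remaining terms in Corollary 7 and Theorem 9 are also needed.

**Proposition 12.** *Let $\kappa\ge2$ and $m\ge4$.*

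1. *There exist a distribution and two kernels of spread at most $\kappa$ such that $\rho-\widehat\rho\ge c\min\{1,\kappa^2/m\}$ with probability at least $1/2$.*
2. *For $p\ge32$, there exist a distribution and $p$ base kernels of spread at most $\kappa$ such that, with probability at least $1/2$, some pair of them has $|\widehat\rho-\rho|\ge c\min\{1,\sqrt{\kappa(\log p)/m}\}$.*

**Proof.** For the first statement, let $x=(y,\xi,j)$ be uniform on $\{\pm1\}^2\times\{1,\dots,N\}$. Put $a=\kappa-1$ and

$$
K'(x,\bar x)=y\bar y,\qquad K(x,\bar x)=y\bar y+a\,\xi\bar\xi\,\mathbf 1_{j=\bar j}.
$$

Both kernels are centered and have spread at most $\kappa$, and $\rho=(1+a^2/N)^{-1/2}$.

Suppose that the sampled values of $j$ are distinct. Then $\mathbf K_c=\mathbf K'_c+a(\mathbf I-\mathbf 1\mathbf 1^\top/m)$, where $\mathbf K'_c$ has rank at most one and trace $s\le m$. If $s=0$, then $\widehat\rho=0$. Otherwise,

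$$
\widehat\rho^{\,-2}=1+\frac{(m-2)a^2}{(s+a)^2}\ge1+\frac1{32}\min\Big\{1,\frac{\kappa^2}m\Big\}.
$$

As $N\to\infty$, both $\rho$ and the probability of distinct values tend to $1$. This proves the first statement.

For the second, let $N=\lfloor p/2\rfloor\ge16$. Apply (11) to the estimator $\widehat\rho$ with $\delta=1/N$. Take the product of $N$ copies of the resulting distribution, and place a copy of the two kernels on each coordinate, repeating one kernel if $p$ is odd. The $N$ error events are independent, so at least one occurs with probability at least $1-(1-1/N)^N>1/2$. ∎

For $\kappa<2$ or $p<32$, the corresponding term is already dominated by (11). Thus both bounds of Corollary 7 are tight up to constants whenever they are below $1$. The bound for $\widehat\rho$ in Theorem 9 is tight up to a factor $\log(2\kappa)$.

## 5. Conclusion

We identified the local minimax rate for estimating centered alignment and showed that the debiased alignment attains it. For the usual empirical alignment, we found the exact order of the worst-case error, which replaces the factor $\beta$ in the leading term of (1) by $\beta^{1/4}$. We also extended that bound to learned combinations of kernels.

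The universal constants were not made explicit. Two gaps remain, both in Theorem 9: we do not know whether the factor $\log(2\kappa)$ is necessary, nor whether the factor $(1+\kappa^2/m)^{1/4}$ can be removed for the debiased alignment.

## Appendix A. Lemma supporting the proof of Proposition 8

The proof below uses Maurey's sampling method and sorts points by the magnitude of the function. Both ideas appear in work on restricted isometries (Rudelson and Vershynin, 2008; Bourgain, 2014; Haviv and Regev, 2017), as does the self-bounding step of Proposition 8. Here we combine them with the variance estimate (12), which is specific to PDS kernels, and with a stopping rule that keeps the approximation exactly unbiased.

**Lemma 13.** *Let $f_1,\dots,f_p$ be PDS kernels with $f_k(z,z)\le1$, where $p\ge2$. Let $Q$ be a distribution, $\mathcal M$ a non-empty subset of the probability simplex, and $P_n$ the empirical distribution of fixed points $z_1,\dots,z_n$. Put*

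$$
f_\mu=\sum_k\mu_kf_k,\qquad g_\mu=\Gamma^Q_{f_\mu,f_\mu},\qquad\tau=\sup_{\mu\in\mathcal M}\|f_\mu\|_Q,\qquad v=\sup_{\mu\in\mathcal M}P_ng_\mu .
$$

*Then, for independent uniform signs $\xi_i$, any integer $J\ge1$ and any $q\ge2$,*

$$
\Big\|\sup_{\mu\in\mathcal M}\Big|\frac1n\sum_{i=1}^n\xi_ig_\mu(z_i)\Big|\Big\|_q\lesssim\sqrt{\frac{\tau\,(v+2^{-J}\tau)\,(J^2\log p+q)}n}.
$$

**Proof.** By Lemma 4(2), $0\le g_\mu\le\tau$, so we may assume $\tau>0$. Fix $\mu\in\mathcal M$. Write $g=g_\mu$ and $g_{kl}=\Gamma^Q_{f_k,f_l}$, so that $g=\sum_{k,l}\mu_k\mu_lg_{kl}$.

*Sampling.* Lemma 4(2), and Lemma 4(1) with $h=f_\mu(z,\cdot)$, give for every $z$

$$
\sum_{k,l}\mu_k\mu_lg_{kl}(z)^2\le\|f_\mu\|_Q^2\le\tau^2,
\qquad
\sum_k\mu_k\Big(\sum_l\mu_lg_{kl}(z)\Big)^2\le\langle f_\mu,h\otimes h\rangle_Q\le\tau g(z).
$$

The last step uses $\|h\otimes h\|_Q=Qh^2=g(z)$.

For $0\le j\le J$, put $s=2^j$ and $\theta_j=2^{-j}\tau$. Draw indices $k_1,\dots,k_s,l_1,\dots,l_s$ independently from $\mu$, and let

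$$
G_j=\frac1{s^2}\sum_{a,b=1}^sg_{k_al_b}.
$$

We write $\mathrm E_\mu$ for the expectation over such draws. In the variance of $G_j(z)$, there are $s^2$ pairs of terms that share both indices and at most $2s^3$ pairs that share exactly one. All other pairs are independent. Therefore

$$
\mathrm E_\mu G_j(z)=g(z),\qquad\operatorname{Var}_\mu G_j(z)\le2\theta_jg(z)+\theta_j^2. \tag{12}
$$

*Stopping.* For each $j<J$, draw $r=3J$ independent copies of $G_j$. Say that level $j$ *fires* at $z$ if at least half of them exceed $9\theta_j$ at $z$. By (12) and Chebyshev's inequality:

- if $g(z)\le\theta_j$, one copy exceeds $9\theta_j$ with probability at most $3/64<1/16$;
- if $g(z)\ge192\theta_j$, one copy fails to exceed $9\theta_j$ with probability at most $12\theta_j/g(z)\le1/16$.

Hence level $j$ fires in the first case, or fails to fire in the second, with probability at most $2^r16^{-r/2}=2^{-3J}$.

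Let $N(z)$ be the first level that fires at $z$, with $N(z)=J$ if none does. Take fresh independent copies $G'_j$ of $G_j$, and set $H_j(z)=\mathbf 1_{N(z)=j}\,G'_j(z)$. With $\pi_j(z)=\Pr_\mu[N(z)=j]$, independence and (12) give

$$
g=\sum_{j=0}^J\mathrm E_\mu H_j,\qquad\mathrm E_\mu H_j(z)^2\le\pi_j(z)\big(g(z)+\theta_j\big)^2. \tag{13}
$$

Fix $z$. Call $j$ *exceptional* if either $j<J$ and $g(z)\le\theta_j$, or $j\ge1$ and $g(z)\ge192\theta_{j-1}$. For an exceptional $j$, the event $N(z)=j$ requires one of the two unlikely outcomes above. So $\pi_j(z)\le2^{-3J}$, and

$$
2^j\,\mathrm E_\mu H_j(z)^2\le4\tau^22^{-2J}.
$$

For any other $j$, we have $\theta_j\le g(z)+\theta_J$ and $g(z)\le384\theta_j$. When $j=0$, the latter holds because $g\le\tau$. Thus

$$
2^j\big(g(z)+\theta_j\big)^2\le385^2\,\tau\theta_j\le385^2\,\tau\big(g(z)+\theta_J\big).
$$

Since $\sum_j\pi_j(z)=1$ and $(J+1)2^{-J}\le1$, summing over $j$ gives

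$$
\sum_{j=0}^J2^j\,\mathrm E_\mu H_j(z)^2\lesssim\tau\big(g(z)+\theta_J\big). \tag{14}
$$

*Counting.* The function $H_j$ is determined by at most $(4r+2)2^j\le14J2^j$ sampled indices. It therefore belongs to a class $\mathcal H_j$ that does not depend on $\mu$ or on the signs, with $\log|\mathcal H_j|\le14J2^j\log p$. Define, with the convention $0/0=0$,

$$
W_j=\max_{H\in\mathcal H_j}\frac{|\sum_i\xi_iH(z_i)|}{\big(\sum_iH(z_i)^2\big)^{1/2}} .
$$

Hoeffding's inequality and a union bound give $\|W_j\|_q^2\lesssim J2^j\log p+q$. By (13) and the Cauchy–Schwarz inequality,

$$
\Big|\frac1n\sum_i\xi_ig(z_i)\Big|
\le\sum_{j=0}^JW_j\sqrt{\frac{\mathrm E_\mu P_nH_j^2}n}
\le\Big(\sum_{j=0}^J2^{-j}W_j^2\Big)^{1/2}\Big(\frac1n\sum_{j=0}^J2^j\,\mathrm E_\mu P_nH_j^2\Big)^{1/2}.
$$

By (14), the second factor is $O\big(\sqrt{\tau(v+\theta_J)/n}\big)$ for every $\mu\in\mathcal M$. The first factor does not depend on $\mu$. By Minkowski's inequality in $L_{q/2}$, its squared $L_q$ norm is at most

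$$
\sum_{j=0}^J2^{-j}\|W_j\|_q^2\lesssim J^2\log p+q,
$$

which concludes the proof. ∎

## References

J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, 2014.

C. Cortes, M. Mohri, and A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 13:795–828, 2012.

J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

N. Cristianini, J. Shawe-Taylor, A. Elisseeff, and J. Kandola. On kernel-target alignment. In *NIPS*, 2001.

L. Gao, Y. Fan, J. Lv, and Q.-M. Shao. Asymptotic distributions of high-dimensional distance correlation inference. *Annals of Statistics*, 49, 2021.

E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000. arXiv:math/0003228.

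D. Gogolashvili. Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367, 2026.

A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. In *ALT*, 2005.

Q. Han and Y. Shen. Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725, 2021.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

F. Kalinke and Z. Szabó. The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735, 2024.

S. Kornblith, M. Norouzi, H. Lee, and G. Hinton. Similarity of neural network representations revisited. In *ICML*, 2019.

A. Murphy, J. Zylberberg, and A. Fyshe. Correcting biased centered kernel alignment measures in biological and artificial neural networks. arXiv:2405.01012, 2024.

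Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61, 2008.

L. Song, A. Smola, A. Gretton, J. Bedo, and K. Borgwardt. Feature selection via dependence maximization. *JMLR*, 13, 2012.

G. Székely and M. Rizzo. Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42, 2014.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

G. Wolfer and P. Alquier. Variance-aware estimation of kernel mean embedding. *JMLR*, 26, 2025.

S. Xiong, S. Harvey, J. Zavatone-Veth, and A. Williams. Centered kernel distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.
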